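# A Fourth-Root Resolution Limit for Atomic Decompositions via a Multi-Point Markov–Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

Abstract—**Tang showed that line spectral atoms, or rank-one tensors, which achieve the atomic norm for all sign patterns are at pairwise distance at least 2. We prove under the same hypothesis that any $r$ of the atoms have spread at least $c\,r^{1/4}(\log r)^{-3/4}$, where the spread is a multi-point form of that distance. The constant does not depend on the dimension, the bandwidth or the tensor order. The exponent $1/4$ is optimal. In particular, random clusters of $r\ge d$ atoms in dimension $d$ have critical separation $d^{1/4}$, up to powers of $\log r$.**

## I. INTRODUCTION

Atomic norms extend $\ell_1$ minimization to continuous dictionaries, such as sinusoids and rank-one tensors [1]. They can identify a signal only if its true decomposition has the smallest $\ell_1$ norm among all decompositions. We call a set of atoms *resolvable* if this holds for every choice of coefficients.

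Tang [2, Theorem 3] deduced from Bernstein's inequality that a resolvable set has minimal separation $\Delta\ge2$. For line spectra the distance is $\sum_\ell n_\ell|\theta_\ell-\theta'_\ell|$, and for non-symmetric tensors it is the sum of the angles between corresponding factors. Later converses improved the constant in one dimension. In these units, Duval and Peyré [3] showed failure below $2\pi$, and Ferreira Da Costa and Dai [4] found failing supports whose separation tends to $4\pi$.

In the other direction, a constant separation suffices in one dimension [5], [6]. For $r$ atoms in dimension $d$ with bandwidth $n$, Poon, Keriven and Peyré [7] construct certificates at $\ell_\infty$ separation of order $\sqrt d\,r^{1/4}/n$. Huang and Kakade [8] reach Euclidean separation $1/n$, up to logarithms, with a different algorithm. For tensors, suitably orthogonal decompositions achieve the nuclear norm [9], [10].

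By [5], there are arbitrarily large resolvable sets with bounded $\Delta$. A necessary condition that grows with $r$ must therefore involve many atoms at once. We use a quantity $\sigma$, the *spread*, which is comparable to $\Delta$ for two atoms. Our main result, Theorem 3, strengthens the multidimensional and the non-symmetric tensor parts of Tang's theorem: every resolvable set satisfies
$$\sigma\ge c\,r^{1/4}(\log r)^{-3/4}.$$
Atoms displaced from a common center along the rows of a Hadamard matrix have $\sigma\le\Delta$. Hence just $d$ atoms in dimension $d$ can fail at separation $d^{1/4-o(1)}$. We know of no earlier dimension-free resolution limit for these atoms that grows like a power of $r$.

We also prove that the exponent cannot be raised: random clusters are resolvable at separation $d^{1/4}$ times a power of $\log r$. For $r$ polynomial in $d$, their $\ell_\infty$ and Euclidean separations are only $d^{-3/4+o(1)}/n$ and $d^{-1/4+o(1)}/n$. Both are far below the ranges of [7], [8].

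For the lower bound we average a dual polynomial over random sums of displacements and apply Markov's inequality in the sampling probability. This follows the symmetrization method of Nisan and Szegedy [11]. Here the averaged polynomial has degree up to $r$, and the new step is to control it at negative "probabilities" by a backward heat flow. One logarithm then arises as it does for the weight $e^{-|x|}$ in work of Nevai and Totik [12].

For the upper bound we start from a Laguerre-type function, which plays the role of the Chebyshev approximation of OR in [11]. We make it multi-affine by averaging over complex random variables with prescribed moments. Related moment matching is used in [13].

Section II defines the atoms and the spread. Section III gives the sufficient condition. Section IV develops duality and the multi-point inequality and proves the resolution limit. Section V lists open questions.

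## II. ATOMS, ATOMIC DECOMPOSITIONS, AND SPREAD

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### A. Atoms and resolvable sets

We consider two families of atoms, each with the distance $\rho$ used in [2].

1) *Line spectra.* Here $a(\theta)=(e^{\mathrm i\langle k,\theta\rangle})_{0\le k_\ell\le n_\ell}$ with $\theta\in(\mathbb R/2\pi\mathbb Z)^d$, and the coefficients are complex. The distance is $\rho(\theta,\theta')=\sum_\ell n_\ell|\theta_\ell-\theta'_\ell|$, with differences taken on the circle.

2) *Tensors.* Here $a(\theta)=u_1\otimes\cdots\otimes u_m$ with $\theta=(u_1,\dots,u_m)$, $u_\ell\in\mathbb S^{d_\ell-1}$ and $d_\ell\ge2$, and the coefficients are real. The distance is $\rho(\theta,\theta')=\sum_\ell\arccos|\langle u_\ell,u'_\ell\rangle|$.

The atomic norm is $\|z\|_{\mathcal A}=\inf\{\sum_j|c_j|:z=\sum_jc_ja(\theta^j)\}$. A decomposition that attains it is an *atomic decomposition*.

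**Definition 1.** A set $S=\{\theta^1,\dots,\theta^r\}$ is *resolvable* if $\|\sum_jc_ja(\theta^j)\|_{\mathcal A}=\sum_j|c_j|$ for all coefficients. Its separation is $\Delta(S)=\min_{i\ne j}\rho(\theta^i,\theta^j)$.

Subsets of resolvable sets are resolvable. Tang's theorem states that $\Delta(S)\ge2$ for resolvable $S$.

### B. Spread

Choose a center $\theta^0$, not necessarily in $S$. We describe each $\theta^j$ by a displacement $v_j$ made of blocks $v_{j\ell}$.

For line spectra, choose real representatives and let $v_{j\ell}=n_\ell(\theta^j_\ell-\theta^0_\ell)$, so the blocks have size one. For tensors, choose $v_{j\ell}\in(u^0_\ell)^\perp$ with
$$u^j_\ell=\cos|v_{j\ell}|\;u^0_\ell+\frac{\sin|v_{j\ell}|}{|v_{j\ell}|}\,v_{j\ell}.$$

**Definition 2.** For $v=(v_1,\dots,v_r)$, let
$$\sigma(v)^2=\min\Big\{\operatorname{tr}B:\ B\text{ block diagonal},\ B\succeq\sum_jv_jv_j^T\Big\}.$$
The *spread* $\sigma(S)$ is the infimum of $\sigma(v)$ over all centers and representatives. For tensors this includes the signs of the factors, which do not affect resolvability.

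Testing $B\succeq v_jv_j^T$ on the vector with blocks $v_{j\ell}/|v_{j\ell}|$ gives
$$\rho(\theta^0,\theta^j)\le\sum_\ell|v_{j\ell}|\le\sigma(v).\tag{1}$$
For a single vector the second inequality is an equality, by Cauchy–Schwarz. Thus $\Delta/2\le\sigma\le\Delta$ for a two-point set.

**Example 1** (Sign clusters). Let $\Gamma$ be an $r\times d$ matrix with rows $s_j\in\{\pm1\}^d$, and let $d\ge2$ and $0<\tau\le\sqrt d$. Define $S_\tau(\Gamma)$ as follows.

1) For line spectra, $\theta^j_\ell=\tau s_{j\ell}/(n_\ell d)$.

2) For tensors, fix a multiplicity $k\ge1$ and let $m=kd$. The $j$th atom is $\bigotimes_{\ell=1}^d(\cos x_{j\ell},\sin x_{j\ell})^{\otimes k}$, where $x_{j\ell}=\tau s_{j\ell}/m$.

In both cases, taking $B$ to be a multiple of the identity gives
$$\rho(\theta^i,\theta^j)=\tau\Big(1-\frac{\langle s_i,s_j\rangle}{d}\Big),\qquad\sigma(S_\tau(\Gamma))\le\frac{\tau\|\Gamma\|}{\sqrt d}.\tag{2}$$

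## III. A SUFFICIENT CONDITION FOR CLUSTERED ATOMS

### A. Resolvable sign clusters

Let $L=\lceil2\log r\rceil$. We assume that $\Gamma$ and all its submatrices $\Gamma_{J,I}$ satisfy
$$|\langle s_i,s_j\rangle|\le d/10\quad(i\ne j),\qquad\|\Gamma_{J,I}\|^2\le32L(|J|+|I|).\tag{3}$$
Section IV-C shows that random signs have these properties.

**Theorem 1.** *There are absolute constants $C$, $d_0$ and an odd integer $k_0$ with the following property. Let $r\ge d\ge d_0$, let $\Gamma$ satisfy (3), and let*
$$Cd^{1/4}L^{7/4}\le\tau\le\sqrt d.$$

1) *For line spectra with $n_1=\dots=n_d=n\ge6k_0$, the set $S_\tau(\Gamma)$ is resolvable. Every decomposition supported on it is the unique atomic decomposition of its sum.*

2) *For tensors with multiplicity $k_0$, the set $S_\tau(\Gamma)$ is resolvable.*

We deduce this in Section IV-A from the following interpolation result.

**Proposition 1.** *There are absolute constants $C_1,d_0,K$ such that the following holds. Let $r\ge d\ge d_0$, assume (3), and let $C_1d^{1/4}L^{7/4}\le\tau\le\sqrt d$. For any complex numbers $c_j$ with $|c_j|\le1$, there is a trigonometric polynomial $g$ with frequencies in $\{\pm1\}^d$ such that*
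$$\|g\|_\infty\le K,\qquad g(\tau s_j/d)=c_j\quad(1\le j\le r).$$

### B. Construction of the interpolant

We choose a small constant $c_*$ first, then a large $C_1$, and then a large $d_0$. Put
$$D=\lfloor c_*\tau^2/L^5\rfloor.$$
The hypotheses give $\tau^4\ge C_1^4dL^7$ and $\tau^2\ge C_1^4L^7$. We may therefore assume that $D$, $L$ and $r$ are large.

Let $\psi(z)=\sin^L(\pi z/2)$. For real $t$ and complex $w,z$,
$$\begin{aligned}|\psi(t+w)|&\le e^{2L|w|},\\ |\psi(t+w)-\psi(t)|&\le4L|w|&&\text{if }|w|\le1/(2L),\\ |\psi(z)|&\le r^{-2}&&\text{if }|z|\le1/5.\end{aligned}\tag{4}$$
The first two bounds follow from Taylor's series and Bernstein's inequality $|\psi^{(\nu)}(t)|\le(2L)^\nu$. The third follows from $\sinh(\pi/10)<1/e$.

For $T\in\mathbb C^r$, put $y_j=\psi(T_j)^2$ and define
$$G(y)=\sum_{\nu=0}^D\frac{(-1)^\nu e_\nu(y)}{(\nu+2)!},\qquad\Phi(T)=3\Big(\sum_jc_jy_j\Big)G(y),$$
where $e_\nu$ is the elementary symmetric polynomial of degree $\nu$. At the $j$th coordinate vector, $\Phi$ equals $c_j$.

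**Lemma 1.** *For $t\in\mathbb R^r$ and $w\in\mathbb C^r$, let*
$$A=\{j:|t_j|>\tfrac1{10}\},\qquad U=\{j:|w_j|>\tfrac1{2L}\},\qquad Z=\max_{J\subset U,\ |J|\le D}\ \sum_{j\in J}|w_j|.$$
*Then*
$$|\Phi(t+w)|\le\exp(2LD+8LZ).\tag{5}$$
*If $1+5|A|\le D^2/100$, then also*
$$|\Phi(t+w)|\le C\exp(16L|w_A|+12L^2Z).\tag{6}$$

*Proof:* By (4), $|y_j|\le e^{4L|w_j|}$, which is at most $e^2$ outside $U$. A product of $\nu\le D$ distinct $y_j$ therefore has modulus at most $e^{2\nu+4LZ}$. Hence $|\Phi|\le3(e^2r)^{D+1}e^{8LZ}\le r^{4D}e^{8LZ}$, which gives (5).

If $|U|\ge D$, then $Z\ge D/(2L)$ and (5) implies (6). So assume $|U|<D$, in which case $Z=\sum_{j\in U}|w_j|$.

Let $A'=A\setminus U$ and define
$$\delta^2=\sum_{A'}|\psi(t_j+w_j)-\psi(t_j)|^2,\qquad R^2=1+\delta^2+\sum_{A'}\psi(t_j)^2,\qquad Y=\sum_{A'}y_j.$$
By (4), we have $\delta\le4L|w_A|$ and $R^2\le1+5|A|$, so $1\le R\le D/10$. Expanding the squares and using Cauchy–Schwarz gives
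$$|R^2-Y|\le1+4R\delta,\qquad\sum_{A'}|y_j|\le2R^2,\qquad\sum_{A'}|y_j|^2\le18R^2.\tag{7}$$

Let $E(z)=\sum_{\nu\le D+2}z^\nu/\nu!$. Extracting the constant term in $\lambda$ shows that
$$G(y)=\frac1{2\pi\mathrm i}\oint_{|\lambda|=1/R}\lambda^2E(1/\lambda)\prod_{j=1}^r(1-\lambda y_j)\,\frac{d\lambda}\lambda.$$
On $|z|=R$ we have $|e^z-E(z)|\le\sum_{\nu>D}(eR/\nu)^\nu\le e^{-D}\le|e^z|$. Thus $|E(z)|\le2|e^z|$ there.

On the contour, $\operatorname{Re}(1/\lambda)=R^2\operatorname{Re}\lambda$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and (7) now give
$$\Big|e^{1/\lambda}\prod_{A'}(1-\lambda y_j)\Big|\le\exp\big(|R^2-Y|/R+9\big)\le e^{10+4\delta}.$$
The factors with $j\notin A\cup U$ contribute at most $e$, since there $|y_j|\le r^{-4}$. For $j\in U$ we have $1+|y_j|\le e^{6L|w_j|}$. Therefore
$$|G(y)|\le2R^{-2}e^{11+4\delta+6LZ},\qquad\sum_j|y_j|\le3R^2e^{6LZ}.$$
Multiplying these bounds proves (6). ∎

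Put $\alpha=\tau/d$, $\beta=\frac12\tan\alpha$ and $\kappa=\beta d$, so that $\tau/2\le\kappa\le\tau$. Let $\zeta_1,\dots,\zeta_d$ be independent copies of $\zeta=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi)$. Then
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^\nu=0\quad(\nu\ge2).\tag{8}$$
Write $\zeta x=(\zeta_\ell x_\ell)_\ell$.

**Lemma 2.** *For $x\in[-1,1]^d$, we have $\mathbb E|\Phi(\Gamma(\zeta x)/\kappa)|^2\le Ce^{|x|^2}$.*

*Proof:* Put $X=|x|^2$, $t=\Gamma x/\kappa$ and $w=\Gamma(\zeta x-x)/\kappa$. We use the notation of Lemma 1. The set $A$ is deterministic.

Hoeffding's lemma, applied to each $\zeta_\ell$, gives for $b\in\mathbb C^r$
$$\mathbb E\,e^{\operatorname{Re}b^*w}\le e^{b^*Mb/2},\qquad M=4\kappa^{-2}\,\Gamma\operatorname{diag}(x_\ell^2)\,\Gamma^T.\tag{9}$$
The vector $(x_\ell^2)$ is a convex combination of $0/1$ vectors with at most $\lceil X\rceil$ ones. By (3), the nonempty principal submatrices of $M$ therefore satisfy
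$$\|M_J\|\le CL(|J|+X)/\tau^2,\qquad\operatorname{tr}M_J\le16|J|X/\tau^2.\tag{10}$$

We first estimate $Z$. For $j\in U$ we have $48L^2|w_j|\le56L^2|w_j|-4L$. Hence
$$e^{48L^2Z}\le\sum_{|J|\le D}e^{-4L|J|}\sum_{b\in\{\pm1\pm\mathrm i\}^J}\exp\big(56L^2\operatorname{Re}b^*w_J\big).$$
For $|J|=\nu\le D$, (9) and (10) bound the mean of the last exponential by $\exp(CL^5\nu(\nu+X)/\tau^2)$. This is at most $e^{(\nu+X)/2}$ when $c_*$ is small. Thus
$$\mathbb E\,e^{48L^2Z}\le e^{X/2}\sum_{\nu\ge0}\big(4re^{1/2-4L}\big)^\nu\le2e^{X/2}.\tag{11}$$
If $X\ge8LD$, the lemma follows from (5) and (11).

Now let $X<8LD$. By (3),
$$|A|/100\le|t_A|^2\le128L(|A|+d)X/\tau^2.$$
For small $c_*$ we have $128LX/\tau^2\le1/200$, so
$$|A|\le CLdX/\tau^2.\tag{12}$$
In particular $|A|/D^2\le CL^7d/(c_*\tau^4)$. Hence (6) applies when $C_1$ is large.

We claim that
$$\mathbb E\,e^{64L|w_A|}\le e^{X/2}.\tag{13}$$
We may assume $A\ne\emptyset$, so $X>0$. Take $\lambda=2(64L)^2/X$. For large $C_1$, (10) and (12) give
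$$\lambda\|M_A\|\le C\Big(\frac{L^4d}{\tau^4}+\frac{L^3}{\tau^2}\Big)\le\frac12,\qquad2\lambda\operatorname{tr}M_A\le\frac{CL^3d}{\tau^4}X\le\frac X4.$$
Average (9) over $b=\sqrt\lambda\,\gamma$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^{2|A|}=\mathbb C^A$. This yields
$$\mathbb E\,e^{\lambda|w_A|^2/2}\le\det(I-\lambda M_A)^{-1}\le e^{2\lambda\operatorname{tr}M_A}\le e^{X/4}.$$
Since $64L|w_A|\le X/4+\lambda|w_A|^2/2$, we obtain (13). Finally, square (6) and apply Cauchy–Schwarz with (11) and (13). ∎

*Proof of Proposition 1:* Let $H(x)=\mathbb E\,\Phi(\Gamma(\zeta x)/\kappa)$. Since $\Phi$ is entire, (8) shows that $H$ is affine in each variable. By Lemma 2, $|H(x)|\le Ce^{|x|^2/2}$ on $[-1,1]^d$. It follows that
$$|H(x/2)|\le C\prod_\ell(1+x_\ell^2)^{1/2}\qquad(x\in\mathbb R^d).\tag{14}$$
Indeed, a coordinate with $|x_\ell|\le2$ contributes $e^{x_\ell^2/8}\le(1+x_\ell^2)^{1/2}$. In a coordinate with $|x_\ell|>2$, affine extrapolation from $\pm1$ contributes at most $e^{1/2}|x_\ell|/2\le|x_\ell|$.

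Next evaluate $H$ at $x=\beta s_i$. Here $|x|^2=\kappa^2/d\le1$. In the notation of Lemma 2, $t_i=1$ and $|t_j|\le1/10$ for $j\ne i$.

Fix a small absolute $\eta>0$, and let $\Omega$ be the event $\max_j|w_j|\le\eta/L$. On $\Omega$, (4) gives $y_i=1+O(\eta)$ and $\sum_{j\ne i}|y_j|\le r^{-3}$. Hence $\Phi=c_i+O(\eta+r^{-3})$ on $\Omega$. By (9),
$$\mathbb P(\Omega^c)\le4r\exp\big(-\eta^2\tau^2/(64L^2)\big),$$
which tends to zero as $r\to\infty$ because $\tau^2\ge L^7$. By Lemma 2, the event $\Omega^c$ contributes at most $C\,\mathbb P(\Omega^c)^{1/2}$ to $\mathbb E|\Phi-c_i|$. Thus $|H(\beta s_i)-c_i|\le1/2$ for small $\eta$ and large $d_0$.

Now set
$$g_0(x)=(\cos\alpha)^{-d}\Big(\prod_\ell\cos x_\ell\Big)H\big(\tfrac12\tan x_1,\dots,\tfrac12\tan x_d\big).$$
This is a trigonometric polynomial with frequencies in $\{\pm1\}^d$. Since $\cos^d\alpha\ge1/2$, (14) gives $\|g_0\|_\infty\le C$. Moreover, $|g_0(\alpha s_i)-c_i|\le1/2$ for all $i$.

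Apply the same construction to the rescaled residuals, and repeat. The resulting geometric series is an exact interpolant of norm at most $2C$. ∎

## IV. DUALITY, A MULTI-POINT MARKOV–BERNSTEIN INEQUALITY, AND THE RESOLUTION LIMIT

### A. Duality

A *dual polynomial* is a linear functional evaluated at $a(\theta)$. Finite-dimensional norm duality gives
$$\Big\|\sum_jc_ja(\theta^j)\Big\|_{\mathcal A}=\max\Big\{\Big|\sum_jc_jP(\theta^j)\Big|:\ P\text{ a dual polynomial},\ \|P\|_\infty\le1\Big\}.\tag{15}$$
Hence $S$ is resolvable exactly when every unimodular pattern on $S$ (real, for tensors) is interpolated by such a $P$. If also $|P|<1$ off $S$ and the atoms of $S$ are linearly independent, the atomic decomposition is unique; see [2, Proposition 1].

*Proof of Theorem 1:* Choose an odd $k=k_0$ with $K\sin(\pi/2k)\le1$. The function
$$h(z)=\sin\Big(k\arcsin\big(z\sin\tfrac{\pi}{2k}\big)\Big)$$
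is an odd polynomial of degree $k$. It satisfies $h(1)=1$ and $|h|\le1$ on $[-K,K]$. Write $h(z)=z\,h_1(z^2)$.

Let $\tau'\in[\tau/(24k),\tau]$. If the constant in Theorem 1 is large, Proposition 1 applies with $\tau'$ in place of $\tau$. Given unimodular $c_j$, let $g$ be the interpolant and put $Q=g\,h_1(|g|^2)$. Then $|Q|\le1$ and $Q(\tau's_j/d)=c_j$. Every coordinate of every frequency of $Q$ is an odd integer in $[-k,k]$.

1) Let $b=\lfloor n/(6k)\rfloor$, $N=kb$ and $\tau'=\tau b/(2n)$. The function $P_0(\theta)=e^{\mathrm iN\sum_\ell\theta_\ell/2}Q(b\theta/2)$ has frequencies in $\{0,\dots,N\}^d$. By the choice of the $c_j$, it takes any prescribed unimodular values on $S=S_\tau(\Gamma)$. So $S$ is resolvable. Also, polynomials with these frequencies interpolate arbitrary data on $S$, so its atoms are independent.

For uniqueness, let $\tilde a(\theta)$ be the unit-norm atom of bandwidth $N+1$. Let $W(\theta)\in[0,1]$ be the squared norm of its projection onto the span of the $\tilde a(\theta^j)$. Suppose that $W(\theta)=1$. Then there are numbers $b_j$, not all zero, with $p(\theta)=\sum_jb_jp(\theta^j)$ for all $p$ with frequencies in $\{0,\dots,N+1\}^d$.

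Choose $j$ with $b_j\ne0$, and choose $p_j$ of bandwidth $N$ with $p_j(\theta^i)=\delta_{ij}$. Testing with $p_j$ and with $e^{\mathrm i\theta_\ell}p_j$ gives $\theta=\theta^j$. Thus $e^{\mathrm i(N+1)\sum_\ell\theta_\ell}WP_0$ has modulus less than one off $S$. It is a dual polynomial because $3N+2\le n$, and its unimodular values on $S$ can still be prescribed.

2) Take $\tau'=\tau/k$. The data are real, so we may replace $g$ by its real part. Then $Q$ is a real form of degree $k$ in each vector $(\cos x_\ell,\sin x_\ell)$. Banach's theorem [14] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Polarizing $Q$ in each of the $d$ vectors in turn therefore gives a $kd$-linear form of norm at most one with the required values. ∎

### B. A multi-point Markov–Bernstein inequality

We use three classical facts.

1) *Bernstein's inequality* [15]. If $f$ is a finite sum of exponentials with frequencies in $[-b,b]^d$, then $\|\partial_\ell f\|_\infty\le b\|f\|_\infty$.

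2) *Markov's inequality* [16]. A polynomial of degree $N$ bounded by one on an interval of length $l$ has derivative at most $2N^2/l$ there.

3) *Gaussian hypercontractivity* [17]. For $q\ge2$, the monic Hermite polynomials satisfy $\|\mathrm{He}_\nu\|_q\le(q-1)^{\nu/2}\sqrt{\nu!}$ under the standard Gaussian measure.

**Theorem 2.** *Let $Q$ be a finite sum of exponentials with frequencies in $[-1,1]^d$, with $\|Q\|_\infty\le1$. Let $v_1,\dots,v_r\in\mathbb R^d$ with $r\ge2$, and let $\sigma=\sigma(v)$ for blocks of size one. Then*
$$\sum_{j=1}^r|Q(v_j)-Q(0)|^2\le C(1+\sigma^4)\log^3r.\tag{16}$$

We first prove a weighted form of Markov's inequality.

**Lemma 3.** *Let $\Lambda\ge1$ and $r\ge2$. Suppose that a real polynomial $u$ satisfies $|u|\le1$ on $[0,1]$ and*
$$|u(p)|\le\min\big\{e^{\Lambda(1+|p|)},\ (1+2|p|)^r\big\}\qquad(p\in\mathbb R).$$
*Then $|u'(0)|\le C\Lambda^2\log r$.*

*Proof:* Factoring $u$ into linear terms gives the Poisson inequality
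$$\log|u(z)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|p-z|^2}\log|u(p)|\,dp\qquad(z\notin\mathbb R).$$
Let $|z|\le\delta:=1/\log(er)$. The range $|p|\le2$ contributes at most $3\Lambda$. Outside this range $|p-z|\ge|p|/2$, so the rest contributes at most
$$\frac{8\delta}\pi\Big(\int_2^{2r^2}\frac{3\Lambda}{2p}\,dp+\int_{2r^2}^\infty\frac{r\log(3p)}{p^2}\,dp\Big)\le C\Lambda.$$
Thus $|u|\le e^{C\Lambda}$ on the disk $|z|\le\delta$.

By Cauchy's estimates, a Taylor polynomial of $u$ of some degree $1\le N\le C\Lambda$ is within $1$ of $u$ on $[0,\delta/4]$. It is bounded by $2$ there and has derivative $u'(0)$ at zero. Markov's inequality gives $|u'(0)|\le16N^2/\delta$. ∎

*Proof of Theorem 2:* Let $f=|Q-Q(0)|^2/4$. Then $0\le f\le1$ and $f(0)=0$, and the frequencies of $f$ lie in $[-2,2]^d$. Let $V$ be the matrix with columns $v_j$. For real $p$, define
$$\mu_p=(1-p)\delta_0+\tfrac p2(\delta_1+\delta_{-1}),\qquad u(p)=\int f(Vt)\,d\mu_p^{\otimes r}(t).$$
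The polynomial $u$ is bounded by $1$ on $[0,1]$ and by $(1+2|p|)^r$ on $\mathbb R$. Also,
$$u'(0)=\frac12\sum_j\big(f(v_j)+f(-v_j)\big)\ge\frac18\sum_j|Q(v_j)-Q(0)|^2.\tag{17}$$
It remains to prove the exponential bound required by Lemma 3.

Fix $p\in\mathbb R$, and put $q=2+\log r$ and $s=eq(1+|p|)$. Let $\gamma_s$ be the centered Gaussian measure of variance $s$. We show that $\mu_p*\gamma_s$ is almost a probability measure. Its density with respect to $\gamma_s$ is $1+p\varphi$, where
$$\varphi(t)=e^{-1/(2s)}\cosh(t/s)-1=\sum_{\nu\ge1}\frac{\mathrm{He}_{2\nu}(t/\sqrt s)}{s^\nu(2\nu)!}.$$
Hypercontractivity gives
$$\|\varphi\|_{L^q(\gamma_s)}\le\sum_{\nu\ge1}\frac{(q/s)^\nu}{\sqrt{(2\nu)!}}\le\frac qs,$$
so $\|p\varphi\|_q\le1/e$. The negative part of $1+p\varphi$ is at most $|p\varphi|^q$, and $\mu_p*\gamma_s$ has total mass one. Hence
$$\|\mu_p*\gamma_s\|_{\rm TV}\le1+2e^{-q}\le1+1/r.\tag{18}$$

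To undo the smoothing, let $f_s$ be obtained from $f$ by multiplying its coefficient at frequency $\xi$ by $e^{s|V^T\xi|^2/2}$. Checking on each exponential shows that
$$u(p)=\int f_s(Vt)\,d(\mu_p*\gamma_s)^{\otimes r}(t).\tag{19}$$
Let $B\succeq VV^T$ be diagonal with trace $\sigma^2$. Factor the multiplier as
$$e^{s|V^T\xi|^2/2}=e^{s\xi^TB\xi/2}\cdot e^{-s\xi^T(B-VV^T)\xi/2}.$$
The second factor acts by averaging over a Gaussian translation, so it does not increase the supremum norm. The first acts as $\exp(-\frac s2\sum_\ell B_{\ell\ell}\partial_\ell^2)$. By Bernstein's inequality and the exponential series, its norm on functions with frequencies in $[-2,2]^d$ is at most $e^{2s\sigma^2}$.

Now (18) and (19) give $|u(p)|\le e^{1+2s\sigma^2}$. Lemma 3 applies with $\Lambda=1+2eq\sigma^2$, and (17) yields (16). ∎

### C. Resolution limit

We can now prove the main result.

**Theorem 3.** *Let $S=\{\theta^1,\dots,\theta^r\}$, $r\ge2$, parameterize line spectral atoms of any dimension and bandwidths, or rank-one tensors of any order and size.*

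1) *For every choice of displacements $v$ and all coefficients $c_j$,*
$$\Big\|\sum_jc_ja(\theta^j)\Big\|_{\mathcal A}\le\Big|\sum_jc_j\Big|+C\big(1+\sigma(v)^2\big)(\log r)^{3/2}\Big(\sum_j|c_j|^2\Big)^{1/2}.\tag{20}$$

2) *If $S$ is resolvable, then*
$$\sigma(S)\ge c\,r^{1/4}(\log r)^{-3/4}.\tag{21}$$

3) *For every sufficiently large $r$, each of the two families contains a resolvable set of $r$ atoms with $\sigma(S)\le Cr^{1/4}(\log r)^{7/4}$.*

*Proof:* 1) By (15) and Cauchy–Schwarz, it suffices to show that every dual polynomial with $\|P\|_\infty\le1$ satisfies
$$\sum_j|P(\theta^j)-P(\theta^0)|^2\le C\big(1+\sigma(v)^4\big)\log^3r.\tag{22}$$
For line spectra, this is Theorem 2 for $Q(x)=P((\theta^0_\ell+x_\ell/n_\ell)_\ell)$.

For tensors, $P$ is a multilinear form of norm at most one. Let $B$ attain $\sigma(v)$. In each space $(u^0_\ell)^\perp$, use coordinates in an orthonormal eigenbasis $(e_{\ell i})_i$ of the corresponding block of $B$, and define
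$$\chi_\ell(x)=\Big(\prod_i\cos x_i\Big)u^0_\ell+\sum_i\Big(\sin x_i\prod_{i'\ne i}\cos x_{i'}\Big)e_{\ell i}.$$
The coordinates of $\chi_\ell(x)$ are among those of the unit vector $\bigotimes_i(\cos x_i,\sin x_i)$, so $|\chi_\ell(x)|\le1$.

Thus $Q=P(\chi_1,\dots,\chi_m)$ is bounded by one, has frequencies with entries $\pm1$, and satisfies $Q(0)=P(\theta^0)$. Since $B$ is diagonal in these coordinates, (16) holds for $Q$ with $\sigma=\sigma(v)$.

It remains to compare $Q(v_j)$ with $P(\theta^j)$. The second derivative of $t\mapsto\bigotimes_i(\cos tx_i,\sin tx_i)$ has squared norm $|x|^4+4\sum_{i<i'}x_i^2x_{i'}^2\le3|x|^4$. Taylor's formula therefore gives
$$|\chi_\ell(v_{j\ell})-u^0_\ell-v_{j\ell}|\le|v_{j\ell}|^2,\qquad|u^j_\ell-u^0_\ell-v_{j\ell}|\le\tfrac12|v_{j\ell}|^2.$$
Replacing one factor at a time, we obtain $|Q(v_j)-P(\theta^j)|\le\min\{2,\frac32|v_j|^2\}$. Hence
$$\sum_j|Q(v_j)-P(\theta^j)|^2\le3\sum_j|v_j|^2\le3\sigma(v)^2,$$
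and (22) follows.

2) Take $c_j=(-1)^j$ in (20). Resolvability gives
$$r\le1+C\big(1+\sigma(v)^2\big)(\log r)^{3/2}\sqrt r.$$
By (1) and Tang's bound, $2\sigma(v)\ge\Delta(S)\ge2$. So $1+\sigma(v)^2\le2\sigma(v)^2$, and (21) follows.

3) Let $d$ be large, let $d\le r\le\exp(d^{1/8})$, and let $\Gamma$ have independent uniform signs. Hoeffding's inequality and $1/4$-nets of the two unit spheres give
$$\mathbb P(\|\Gamma_{J,I}\|>t)\le9^{|J|+|I|}e^{-t^2/8}.\tag{23}$$
There are at most $(2r)^h$ pairs $(J,I)$ with $|J|+|I|=h$. So the second condition in (3) fails with probability at most $\sum_{h\ge2}(18r^{-7})^h$. By Hoeffding's inequality, the first fails with probability at most $r^2e^{-d/200}$.

Let $\Gamma_0$ consist of the first $d$ rows of $\Gamma$. By (23), $\|\Gamma_0\|\le7\sqrt d$ except with probability at most $e^{-d}$. All three properties therefore hold with probability at least $1-1/r$.

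Now take $r=d$ and $\tau=Cd^{1/4}L^{7/4}$. Theorem 1 shows that $S_\tau(\Gamma)$ is resolvable, and (2) bounds its spread by $7\tau$. ∎

For sign clusters, the theorem becomes a statement about the separation itself.

**Corollary 1.**

1) *Let $\Gamma$ be a $d\times d$ Hadamard matrix, $d\ge2$. The $d$ atoms of $S_\tau(\Gamma)$ have separation exactly $\tau$. For all bandwidths and multiplicities, they are not resolvable if $\tau\le c\,d^{1/4}(\log d)^{-3/4}$.*

2) *Let $d$ be large and $d\le r\le\exp(d^{1/8})$. Let $\Gamma$ have independent uniform signs, and take the bandwidth or multiplicity as in Theorem 1. With probability at least $1-1/r$, the following holds for all $0<\tau\le\sqrt d$. The set $S_\tau(\Gamma)$ has separation between $0.9\tau$ and $1.1\tau$, and it is*
$$\begin{aligned}&\text{not resolvable if }&&\tau\le c\,d^{1/4}(\log d)^{-3/4},\\&\text{resolvable if }&&\tau\ge C\,d^{1/4}(\log r)^{7/4}.\end{aligned}$$

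*Proof:* For 1), combine (2) and (21), using $\|\Gamma\|=\sqrt d$. For 2), work on the event from the proof of part 3) of Theorem 3. The separation follows from (2) and (3). The subset $S_\tau(\Gamma_0)$ has spread at most $7\tau$, so (21) gives the failure claim. Theorem 1 gives the other claim. ∎

The necessary and sufficient conditions thus agree up to logarithms, whereas the pairwise condition of [2] holds for these clusters as soon as $\tau\ge3$. The same clusters show that the power $\sigma^4$ in (16) cannot be replaced by a smaller one, although for a single exponential $Q$ the left side is at most $\sigma^2$.

## V. CONCLUSIONS

For multidimensional line spectra and non-symmetric tensors, the least spread of $r$ resolvable atoms is $r^{1/4+o(1)}$. Well below this scale the failure is severe: by (20), a balanced signed sum of $r$ atoms with $\sigma(v)\le r^{1/4-\epsilon}$ has atomic norm $o(r)$.

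Three questions remain open. The first is the correct power of the logarithm. The second is whether Theorem 1 extends to bandwidth one and to tensors without repeated factors; the lower bound already covers these cases. The third is whether separation $d^{1/4+o(1)}$ suffices for every support of polynomial size, since we have proved sufficiency only for sign clusters satisfying (3).
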